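# Intervention in Power Control Games With Risk-Averse Users: A Sharp Threshold for Dominance Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention device can restrain selfish transmitters by threatening to jam them. We ask how much jamming power makes a target power profile the only outcome that survives iterated elimination of strictly dominated strategies. We assume known channel gains, perfect monitoring, and users who maximize the expected utility of their signal-to-interference-and-noise ratios (SINRs). All lower semicontinuous intervention rules are allowed. When the users' relative risk aversion is bounded by a constant below 2, we find the minimum power budget exactly, for every network and every positive target. For almost every network, it equals the budget needed merely to make the target a Nash equilibrium. The threshold 2 is sharp. In $N$-user networks with common power limits and targets and i.i.d. cross gains (for example, Rayleigh fading), the budget jumps with high probability from $\Theta(N)$ to $e^{\Theta(N)}$ once all users have relative risk aversion at least 2, provided that the device has equal gains to all receivers. It is at least $e^{\Omega(N^{2/3})}$ when these gains lie within a constant ratio. The same lower bounds apply to a designer who knows only that users prefer higher SINRs.

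## I. Introduction

Power control determines how well wireless links can share a channel [1]. A user that cares only about its own SINR transmits at full power, whatever the harm to others. Intervention schemes [2]–[4] address this problem with a device that observes the users and jams them according to an announced rule. The device is silent at the desired outcome, so the main cost of a scheme is its *power budget*, the largest power that the rule can call for.

Xiao, Park, and van der Schaar [3] introduced intervention to power control and found the budget needed to make a target a Nash equilibrium (NE). They also observed that the users may coordinate on a bad equilibrium instead. Their sufficient budget for excluding other pure equilibria grows exponentially with the number of restrained users. Their convergence theorem for a fixed rule covers only targets close to full power, and they reach other targets by changing the rule while the users respond myopically. This leaves open how much power is needed for one fixed rule to lead rational users to the target without any coordination of their beliefs. The standard criterion for this is iterated strict dominance, or rationalizability with correlated beliefs (see [5]).

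In economics, the cost of excluding unwanted outcomes has been studied through divide-and-conquer contracts [6]–[8]. Fines or rewards that depend on the whole action profile can make this cost small [9]–[11]. Those schemes can treat each player separately. A jammer cannot: it chooses a single number, which hurts everyone. Moreover, the interference that deters one user makes the other users less sensitive to further jamming, so threats compound multiplicatively.

We show that whether this compounding can be avoided depends on the users' relative risk aversion.

1. If it is bounded by a constant below 2, the minimum budget has a closed form for every network (Theorem 1). Threats compound only within groups of users who effectively share a receiver. For almost every network, dominance solvability needs no more power than a NE, up to an arbitrarily small margin.
2. If it is at least 2 for all users, compounding cannot be avoided in the large random networks of Section IV-B. The budget rises from linear to at least $e^{\Omega(N^{2/3})}$, and to $e^{\Theta(N)}$ when the device's gains are equal (Theorem 2).
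3. Below the threshold, a linear budget in these networks is compatible with polynomially many rounds of elimination (Theorem 3).

An advantage of intervention emphasized in [3] is that the designer need not know how users value their SINRs. Our results show that under iterated dominance this ignorance can be exponentially expensive, and that knowing one bound on risk aversion removes the expense.

It is known that greater risk aversion enlarges the rationalizable set [12], [13], and that allowing all risk attitudes leads to a form of pure-strategy dominance [14]. These results explain the direction of our effect, but give neither a threshold nor a cost. Our proofs borrow three ideas: putting pressure only on the "earliest" deviator [9], potential functions [15], and the area rule of nonholonomic control [16]. The main new ingredients are a lottery over the orientation of a small loop of powers, and a potential that averages over subsets of users.

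Sections II and III describe the model and the design problem. Section IV states and interprets the results, Section V discusses implementation, and Section VI concludes. The proofs are in the appendices.

## II. Model of Power Control With Risk-Averse Users

We use the network model of [3]. Each of $N\ge2$ users chooses a power $p_i\in[0,P_i]$, and $\mathcal P=\prod_i[0,P_i]$. The device, indexed by $0$, observes $p\in\mathcal P$ and transmits power $f(p)$. The SINR of user $i$ is
$$\gamma_i=\frac{h_{ii}p_i}{h_{i0}f(p)+\sum_{j\ne i}h_{ij}p_j+n_i},$$
where $h_{ii},h_{i0},n_i>0$ and $h_{ij}\ge0$. The designer knows these parameters and has a target $p^\star\in\prod_i(0,P_i]$. An *intervention rule* is a lower semicontinuous function $f:\mathcal P\to[0,\infty)$ with $f(p^\star)=0$. Semicontinuity ensures that best responses exist, and it holds for all the rule classes studied in [3]. Table I lists our notation.

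**Table I. Notation.**

| Symbol | Description |
|---|---|
| $g_{ij}=h_{ij}/h_{i0}$, $\nu_i=n_i/h_{i0}$ | Normalized gains and noise powers |
| $b_i(p)=\nu_i+\sum_{j\ne i}g_{ij}p_j$ | Normalized interference plus noise |
| $\bar b=\max_i b_i(P)$ | Its largest value |
| $y_i(p)=(f(p)+b_i(p))/p_i$ | A constant multiple of $1/\gamma_i$ |
| $r_i=P_i/p_i^\star$ | Required power reduction |
| $\mathcal P_A$ | Profiles with $p_k=p_k^\star$ for all $k\notin A$ |

User $i$ maximizes the expectation of $u_i(\gamma_i)$. The function $u_i$ is twice differentiable on $(0,\infty)$ with $u_i'>0$, and $u_i(0)$ is its limit at zero, possibly $-\infty$. Its *relative risk aversion* is $-\gamma u_i''(\gamma)/u_i'(\gamma)$. Bounds on this quantity are understood to hold for all $\gamma>0$. It is below 1 for the rate $\log(1+\gamma)$, and it equals $\alpha$ for the $\alpha$-fair utility $\gamma^{1-\alpha}/(1-\alpha)$. The case $\alpha=2$ describes a user who minimizes transmission delay in the low-SINR approximation.

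For $\theta>0$, the derivative of $u_i$ with respect to $\gamma^{-\theta}$ is $-\gamma^{1+\theta}u_i'(\gamma)/\theta$. This gives two facts.

- **(U1)** If relative risk aversion is at most $1+\theta$, utility is a decreasing convex function of $y_i^\theta$.
- **(U2)** If relative risk aversion is at least 2, utility is a decreasing concave function of $y_i$.

## III. Design of Intervention Rules

### A. Design Criteria

Fix a rule and a utility profile. A power of user $i$ is *dominated* on a set of opponents' profiles if some finitely supported lottery on $(0,P_i]$ gives strictly higher expected utility against each of them. Let $R_i^0=[0,P_i]$, and let $R_i^{t+1}$ consist of the powers in $R_i^t$ that are not dominated on $\prod_{j\ne i}R_j^t$. Write $R^t=\prod_iR_i^t$.

**Definition 1.** A rule *sustains $p^\star$ by dominance* if $p^\star\in R^t$ for all $t$ and the diameter of $R^t$ tends to zero. It does so *in $T$ rounds* if $R^T=\{p^\star\}$.

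In the latter case, $p^\star$ is the unique NE, pure or mixed, and the unique correlated equilibrium. Simultaneous best responses reach it from any initial profile within $T$ steps, because the profile at step $t$ lies in $R^t$.

### B. Minimum Power Budget

Let $\mathcal U$ be the nonempty set of utility profiles that the designer considers possible. The *minimum power budget* $PB^d(\mathcal U)$ is the infimum of $\sup f$ over the rules that sustain $p^\star$ by dominance for every profile in $\mathcal U$. The benchmark is the minimum budget that makes $p^\star$ a NE [3, Theorem 1],
$$PB=\max_i\,(r_i-1)\,b_i(p^\star).$$

### C. Cells

For distinct users $i$ and $j$, define
$$\kappa_{ij}(p)=\nu_i-\nu_j+\sum_{k\ne i,j}(g_{ik}-g_{jk})p_k .$$
This is the difference between the normalized disturbances that the two receivers get from outside the pair.

**Definition 2.** A nonempty set $A$ of users is a *cell* if $\kappa_{ij}$ vanishes on $\mathcal P_A$ for all distinct $i,j\in A$.

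Every singleton is a cell, and so is every set of users who share a receiver. In a cell, $g_{ik}$ has the same value $g_k$ for all $i\in A\setminus\{k\}$, for each $k\in A$. We put $g_k=0$ if $A=\{k\}$. On $\mathcal P_A$, the function $W_A(p)=b_i(p)+g_ip_i$ does not depend on the choice of $i\in A$. Define
$$V_A=W_A(p^\star)\prod_{i\in A}r_i-W_A(P_A,p^\star_{-A}).\tag{1}$$
In particular, $V_{\{i\}}=(r_i-1)b_i(p^\star)$.

## IV. Analysis of the Minimum Power Budget

### A. Relative Risk Aversion Below Two

**Theorem 1.** *Let $\rho<2$, and suppose that every utility in $\mathcal U$ has relative risk aversion at most $\rho$. For every network and every target $p^\star\in\prod_i(0,P_i]$,*
$$PB^d(\mathcal U)=\max_{A\text{ a cell}}V_A.\tag{2}$$
*Any larger budget admits a Lipschitz rule that depends on $\mathcal U$ only through $\rho$ and sustains $p^\star$ by dominance in finitely many rounds. If $\kappa_{ij}(p^\star)\ne0$ for all $i\neq j$, then $PB^d(\mathcal U)=PB$.*

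*Proof:* See Appendices A and B. ∎

For a given target, the last condition holds for almost all gains and noise powers. Formula (2) also covers structured networks. Consider a multi-cell uplink in which $\kappa_{ij}(p^\star)\ne0$ for users of different base stations. The products in (1) then run only over users of a single base station, however many base stations there are.

The construction works as follows. Powers are eliminated in a fixed order. At each profile, the rule gives an incentive only to the user whose power is due to be eliminated first. By itself, this would multiply the required interference by $r_i$ for each user who has to come down.

The saving comes from loops. Suppose that users $i$ and $j$ take turns moving around a small rectangle of powers, while the jamming is adjusted to keep each mover indifferent. After one circuit, the jamming has shifted by an amount $d$ proportional to $\kappa_{ij}$. Its sign depends on the orientation of the circuit and on the powers of other users, which $i$ does not know. We therefore let $i$'s dominating strategy be a coin toss between the two orientations, which exposes $i$ to a fair gamble $\pm d$ in interference. Below the threshold, utility is strictly convex in interference, so $i$ values this gamble whatever the sign of $d$. Repeated gambles substitute for jamming power, except within cells, where $d=0$.

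### B. The Threshold in Large Networks

A *random network* is specified by constants $r>1$ and $\omega\ge1$, and by a distribution on $[0,\infty)$ with bounded density and finite fourth moment. The cross gains $h_{ij}$, $i\ne j$, are independent with this distribution. We take $p_i^\star=n_i=1$ and $P_i=r$. The gains $h_{ii}>0$ and $h_{i0}\in[1,\omega]$ are arbitrary and deterministic. Rayleigh fading is the case of exponential cross gains. Constants below may depend on $r$, $\omega$, and the distribution.

**Theorem 2.** *There are $c,C>0$ such that the following hold in a random network with probability tending to one as $N\to\infty$.*

*(a) If all utilities in $\mathcal U$ have relative risk aversion at most some $\rho<2$, then $PB^d(\mathcal U)=PB\in[cN,CN]$.*

*(b) If $\mathcal U$ contains a profile in which every user has relative risk aversion at least 2, then*
$$PB^d(\mathcal U)\ge e^{cN^{2/3}}.$$
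*If in addition $\omega=1$, then $e^{cN}\le PB^d(\mathcal U)\le e^{CN}$.*

*Proof:* See Appendix C. ∎

Part (b) applies when the designer knows the risk-averse utilities exactly. It also applies when the designer knows only that utilities are increasing. The failure is substantial: the proof shows that if a rule with a smaller budget preserves $p^\star$, then after any number of rounds at least half of the users retain a power of at least $(1+r)/2$.

A random network has no cells other than singletons, so the lower bound has a different source. The members of a large group can hold beliefs about the outsiders under which, on average, the group behaves like a cell. By (U2), lotteries are of no help against such averaging. The group therefore retains high powers, and these in turn support the same kind of beliefs in the other groups.

**Remark 1.** Best responses to pure profiles do not depend on risk attitudes. Under the rule of Theorem 1, they therefore converge to $p^\star$ for all increasing utilities. Theorem 2(b) measures the further cost of coping with users who are uncertain about one another.

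### C. Convergence Time

Theorem 1 gives no polynomial bound on the number of rounds. In random networks, such a bound costs only a constant factor in power.

**Theorem 3.** *Fix $\rho<2$. With probability tending to one, a random network admits a Lipschitz rule with budget $O(N)$ that sustains $p^\star$ by dominance in $N^{O(1)}$ rounds, for all utilities with relative risk aversion at most $\rho$.*

*Proof:* See Appendix D. ∎

## V. Implementation Issues

Our rules are deterministic and are announced once. They require no messages from the users, no payments, and no memory. Lotteries occur only in the users' reasoning, and the device is silent at the outcome.

The rules do distinguish closely spaced powers, and some of their incentives are very small. The exponent in Theorem 3 is also large. Theorems 1 and 3 should therefore be read as limits on what intervention can achieve under perfect monitoring, and we make no claim about a fixed level of monitoring noise. The lower bounds hold however complex the rule is.

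## VI. Conclusion

We determined the minimum power budget for dominance solvability in every network when relative risk aversion is bounded by a constant below 2. In large random networks, we showed that the budget changes from linear to superpolynomial exactly at 2, and to exponential when the device's gains are equal. Open questions include whether the exponent $2/3$ is tight for unequal gains, and how the budget depends on the precision of monitoring.

## Appendix A: Construction of the Rules

Fix $\theta\in(0,1)$ with $\rho\le1+\theta$. For a nonnegative random variable $Y$, write $\mathsf M[Y]=(\mathbb E\,Y^\theta)^{1/\theta}$.

### 1) Reduction to finitely many powers

**Lemma 1.** *Let $S_i\subset(0,P_i]$ be finite sets containing $P_i$, let $F:\prod_iS_i\to[0,B]$, and let $\varepsilon>0$. Then $F$ has a Lipschitz extension $f:\mathcal P\to[0,B+\varepsilon]$ with the following property. For each power $x\notin S_i$, some $s\in S_i$ gives user $i$ a strictly higher SINR than $x$ against every $p_{-i}$.*

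*Proof:* Choose $\Lambda>(B+\varepsilon+\bar b)/\min\bigcup_iS_i$. Choose $\eta>0$ with $N\Lambda\eta\le\varepsilon$, smaller than a third of every gap in every $S_i$.

For $s\in S_i$ with neighbors $s^-<s<s^+$, let $\chi_{i,s}$ equal 1 on $[s^-+\eta,s^+-\eta]$, equal 0 outside $(s^-,s^+)$, and be linear in between. If a neighbor is missing, let it equal 1 on that side. Define
$$f(p)=\max_{s\in\prod_i S_i}F(s)\prod_i\chi_{i,s_i}(p_i)+\Lambda\sum_i\min\{\eta,\operatorname{dist}(p_i,S_i)\}.$$
This is a Lipschitz extension of $F$ with the stated range.

If $x\in(s,s+\eta)$ for some $s\in S_i$, then $f(x,p_{-i})\ge f(s,p_{-i})+\Lambda(x-s)$. Since $\Lambda>y_i(s,p_{-i})$, we get $y_i(x,p_{-i})>y_i(s,p_{-i})$. Otherwise, let $s$ be the least point of $S_i$ above $x$. Then $\chi_{i,s}(x)=1$, so $s$ is a higher power that attracts no more jamming. ∎

### 2) Schedules

A *schedule* is a sequence of steps $1,\dots,T$, each owned by one user. User $i$ begins with one *label*, which carries the power $P_i$. At each step, the owner's current labels *expire*, and finitely many new ones are created, each carrying a power in $(0,P_i]$. Every expiring label is assigned a lottery over the new labels, called its *successor*. The last step of user $i$ creates a single *final* label, which carries $p_i^\star$ and never expires. Different labels may carry the same power.

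A *state* $v$ gives each user any one of its labels, regardless of when that label is created. We also write $v$ for the corresponding power profile. Put $F(v)=0$ if all labels in $v$ are final. Otherwise, let $i$ be the unique user whose label expires first, and let $v'$ be the random state obtained by replacing that label by its successor. Define recursively
$$F(v)=\max\Big\{0,\ \mathsf M\Big[\frac{v_i}{v_i'}\big(F(v')+b_i(v)\big)\Big]-b_i(v)\Big\}.\tag{3}$$
The recursion terminates because the earliest expiry increases. Its right side is nondecreasing in the values $F(v')$.

**Lemma 2.** *For every schedule and every $\varepsilon>0$, there is a Lipschitz rule with budget at most $\max F+\varepsilon$ that sustains $p^\star$ by dominance in $T+1$ rounds, for all utilities with relative risk aversion at most $1+\theta$. If all successors are deterministic, this holds for all utilities.*

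*Proof:* Perturb the powers so that each user's labels carry distinct powers in $(0,P_i]$, the final label still carries $p_i^\star$, and some label carries $P_i$. Add a small positive constant to the right side of (3). The recursion is finite and continuous, so these changes can be made to alter $F$ by less than $\varepsilon/2$. Extend the result by Lemma 1, with margin $\varepsilon/2$.

At every nonfinal state, the user $i$ whose label expires first now has $y_i(v)^\theta>\mathbb E\,y_i(v')^\theta$. By (U1) and Jensen's inequality, it strictly prefers the successor. For a deterministic successor, monotonicity of $u_i$ suffices.

We claim that for $t\ge1$, the set $R^t$ contains only labels that do not expire before step $t$. Lemma 1 gives the case $t=1$. Given the claim for $t$, a label expiring at step $t$ expires first against every surviving profile of the opponents. Its successor does not depend on that profile, so the label is dominated. Hence $R^{T+1}\subseteq\{p^\star\}$.

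The same comparisons show that no power other than $p_i^\star$ is a best response to $p^\star_{-i}$. A best response exists by continuity, so $p^\star$ is a NE and is never eliminated. ∎

Consider the schedule in which each user moves directly from $P_i$ to $p_i^\star$. Equation (3) gives $F(v)+\bar b\le r_i(F(v')+\bar b)$. Hence, for every $\mathcal U$,
$$PB^d(\mathcal U)\le\bar b\Big(\prod_ir_i-1\Big).\tag{4}$$

### 3) A schedule with loops

Fix $\delta>0$ and integers $M\ge1$ and $K\ge3$ with $e^{K\delta}\ge\max_ir_i$. Let
$$a_i^k=\min\{P_i,\ e^{(K-k)\delta}p_i^\star\},\qquad 0\le k\le K.$$
For $1\le k<K$, choose *low* and *high* powers with $e^{-\delta}a_i^k<L_i^k<H_i^k<a_i^k$. Put $H_i^K=p_i^\star$.

The schedule has $K$ stages. In stage $k$, users $1,\dots,N$ in turn make a *descent*, which is a step creating one label with power $H_i^k$. In stages $2,\dots,K-1$, every descent is followed by a *sweep*. A sweep consists of one *run* for each pair $i<j$, and a run consists of $M$ consecutive *loops*. A loop has the five steps below, where $L$ and $H$ refer to the stage of the user's latest descent.

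| Step | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Owner | $i$ | $j$ | $i$ | $j$ | $i$ |
| New power (heads) | $L_i$ | $L_j$ | $H_i$ | $H_j$ | $H_i$ |
| New power (tails) | $H_i$ | $L_j$ | $L_i$ | $H_j$ | $H_i$ |

Steps 1 and 3 each create a heads label and a tails label, and the other steps create one label. The successor at step 1 is a fair coin toss, and step 3 preserves the side of the coin. Every step of the schedule changes a power by a factor in $[e^{-2\delta},e^{2\delta}]$.

Fix any starting state $v$. Go through the steps in order, and whenever a label that is held expires, replace it by its successor. Let $v^t$ be the state after step $t$, with $v^0=v$. This state is random only inside loops.

A user is *active* from the step at which its label in $v$ expires. It does not move before that step, and it takes part in all of its steps from then on. A loop is *irregular* if a user becomes active at its step 3, 4, or 5, and *regular* otherwise. At most $N$ loops are irregular. In a regular loop, each of the two users takes part in all of its steps or in none, and all powers end where they began.

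Let $\ell_t$ be the largest possible value of $\log(1+F(v^t)/\bar b)$. Then $\ell_T=0$, and (3) gives
$$\ell_{t-1}\le\ell_t+2\delta.\tag{5}$$
If the owner of step $t$ is not active, then $\ell_{t-1}=\ell_t$.

**Lemma 3.** *Let $F_-$ and $F_+$ be the values of $F$ before and after a regular loop, and let $z=\max\{F_+,\bar b(e^{10\delta}-1)\}$. Then $F_-\le z$. If both users take part, then*
$$F_-\le z-\frac{\theta(1-\theta)d^2}{2(z+\bar b)},\qquad d=\kappa_{ij}\Big(\frac{H_i}{L_i}-1\Big)\Big(\frac{H_j}{L_j}-1\Big),\tag{6}$$
*where $\kappa_{ij}$ is evaluated at the state before the loop.*

*Proof:* By monotonicity, we may start the recursion from $z$ in place of $F_+$. Work backward along either side of the coin, choosing the level $F$ so that the mover's ratio $(F+b_k)/p_k$ is unchanged at each step. Each step multiplies $F+\bar b$ by at least $e^{-2\delta}$. All five levels are therefore nonnegative, and the truncation at zero in (3) has no effect. If at most one user takes part, its moves cancel, and we return to $z$.

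Suppose that both take part. Write $x_k=1/p_k$, $b_i=m_i+g_{ij}p_j$, and $b_j=m_j+g_{ji}p_i$, so that $m_i-m_j=\kappa_{ij}$. A move of user $i$ changes $Fx_ix_j$ by $-(m_ix_j+g_{ij})\Delta x_i$, and a move of user $j$ changes it by $-(m_jx_i+g_{ji})\Delta x_j$. Along heads, these changes sum to
$$\kappa_{ij}\,(1/L_i-1/H_i)(1/L_j-1/H_j).$$
Tails traverses the same rectangle in the opposite direction. The two sides thus lead back to the levels $z-d$ and $z+d$, and $|d|\le z$.

Put $s=d/(z+b_i)$, with $b_i$ evaluated before the loop. Then (3) gives
$$F_-+b_i\le(z+b_i)\Big(\frac{(1+s)^\theta+(1-s)^\theta}{2}\Big)^{1/\theta}.$$
By the binomial series, the expression in the large parentheses is at most $1-\theta(1-\theta)s^2/2$. Raising it to the power $1/\theta>1$ does not increase it, and (6) follows. ∎

**Lemma 4.** *Suppose that users $i$ and $j$ are active by step $\tau$, and let $d_0>0$. Call a run of this pair effective if it starts after step $\tau$ and has $|d|\ge d_0$. Suppose that each interval left after removing the effective runs from $[\tau,T]$ contains at most $D$ descents. Put*
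$$\zeta=(2D+10N+20)\delta,\qquad Z=\bar b(e^\zeta-1).$$
*If $M\ge 2Z(Z+\bar b)/(\theta(1-\theta)d_0^2)$, then $\ell_{\tau-1}\le\zeta$.*

*Proof:* Each remaining interval consists of at most $D$ descents, at most $N$ irregular loops, at most one incomplete loop, and complete regular loops. By (5) and Lemma 3, if $\ell\le10\delta$ at its end, then $\ell\le10\delta+2\delta(D+5N+5)=\zeta$ at its start.

All loops in an effective run are regular and have the same $d$. By (6) and the choice of $M$, if $\ell\le\zeta$ at the end of the run, then $\ell\le10\delta$ at its start. Alternate these two bounds backward from $\ell_T=0$. ∎

## Appendix B: Proof of Theorem 1

*Lower bound.* Let $f$ sustain $p^\star$ by dominance, and let $A$ be a cell. On the positive profiles in $\mathcal P_A$, define
$$\Psi(p)=\frac{f(p)+W_A(p)}{\prod_{k\in A}p_k}=\frac{y_i(p)+g_i}{\prod_{k\in A\setminus\{i\}}p_k}\qquad(i\in A).$$
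This function is lower semicontinuous and tends to infinity as any power tends to zero, so it has a minimizer $q$. For each $i\in A$, the power $q_i$ is a best response to $q_{-i}$. The other coordinates of $q$ are target powers, which are never eliminated. By induction, $q\in R^t$ for all $t$, so $q=p^\star$. The inequality $\Psi(P_A,p^\star_{-A})\ge\Psi(p^\star)$ then gives $f(P_A,p^\star_{-A})\ge V_A$.

*Choice of the schedule.* For a set $G$ of users, call a pair $i,j\in G$ *curved for $G$* if $\kappa_{ij}$ does not vanish identically on $\mathcal P_G$. Given $\delta$ and $K$, choose the high and low powers with the following property. Whenever $i,j$ is curved for $G$, the function $\kappa_{ij}$ is nonzero at every profile in $\mathcal P_G$ at which each user in $G$ has one of its high or low powers. This excludes only finitely many hyperplanes from an open set of choices.

Let $d_0$ be a positive lower bound on the finitely many resulting values of $|d|$ in (6). It does not depend on $M$. Choose $M$ as in Lemma 4 with $D=N+1$. Then $Z=O(\delta)$ as $\delta\to0$. Here and below, the constants depend only on the network and the target. By Lemma 2, it suffices to prove that
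$$F(v)\le\max_AV_A+O(\delta)\quad\text{for every nonfinal state }v.\tag{7}$$

*After a curved pair is active.* Let $G$ be the set of users whose labels in $v$ are not final. All states $v^t$ lie in $\mathcal P_G$, and during loops every user in $G$ has a high or low power. Let $\tau$ be the first step by which both members of a pair curved for $G$ are active. Every later run of this pair is effective, and at most $N+1$ descents occur without such a run. Lemma 4 gives $F(v^{\tau-1})\le Z$. If there is no curved pair, the same inequality holds with $\tau=T+1$.

*Before a curved pair is active.* Let $A$ be the set of users active before step $\tau$. It is nonempty and contains no curved pair, so it is a cell. Moreover, on all of $\mathcal P_G$, the function $W(p)=b_i(p)+g_ip_i$ does not depend on $i\in A$. It extends $W_A$ and is affine with nonnegative coefficients.

Let $Q$ be the maximum of $(Z+W(w))/\prod_{i\in A}w_i$ over all possible values $w$ of $v^0,\dots,v^{\tau-1}$. Put
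$$\hat F(w)=Q\prod_{i\in A}w_i-W(w).$$
Then $\hat F\ge Z$ on these states. For $i\in A$, the ratio $(\hat F(w)+b_i(w))/w_i$ does not depend on $w_i$, so $\hat F$ satisfies (3) before step $\tau$. Backward induction gives $F(v)\le\hat F(v)$. Thus, for a state $w$ attaining $Q$,
$$F(v)\le(Z+W(w))\prod_{i\in A}\frac{v_i}{w_i}-W(v).\tag{8}$$

*Estimating (8).* The function
$$E(p)=W(p^\star)\prod_{i\in A}\frac{p_i}{p_i^\star}-W(p_A,p^\star_{-A})$$
is nondecreasing on $p^\star\le p\le P$. Indeed, for $i\in A$, its derivative in $p_i$ is at least $W(p^\star)/p_i^\star-g_i=b_i(p^\star)/p_i^\star>0$. Hence $0\le E\le V_A$ there. If $w=v$, then (8) gives $F(v)\le Z$, and (7) follows.

Otherwise, suppose that $w$ is reached in stage $k$, and let $\lambda=e^{(K-k)\delta}$. Define profiles $\bar w$ and $\bar v$ as follows.

- A user that is already active has $w_i\in[e^{-\delta}a_i^k,e^\delta a_i^k]$ and $v_i\ge e^{-\delta}a_i^k$. Set $\bar w_i=a_i^k$ and $\bar v_i=\max\{v_i,a_i^k\}$.
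- Any other user has $w_i=v_i\in[e^{-\delta}p_i^\star,e^\delta a_i^k]$. Let $\bar w_i=\bar v_i$ be the nearest point of $[p_i^\star,a_i^k]$.

Each coordinate changes by a factor within $e^{\pm\delta}$. Therefore
$$F(v)\le W(\bar w)\prod_{i\in A}\frac{\bar v_i}{\bar w_i}-W(\bar v)+O(\delta).$$
If $\bar v=\bar w$, the right side is $O(\delta)$. If not, some $i\in A$ has $P_i\ge\bar v_i>\bar w_i=a_i^k$, which forces $\bar w_i=\lambda p_i^\star$. Since $p^\star\le\bar w\le\lambda p^\star$ and $\bar v\ge p^\star$, we have
$$\prod_{i\in A}\bar w_i\ge\lambda\prod_{i\in A}p_i^\star,\qquad W(\bar w)\le\lambda W(p^\star),\qquad W(\bar v)\ge W(\bar v_A,p^\star_{-A}).$$
Hence $F(v)\le E(\bar v)+O(\delta)\le V_A+O(\delta)$. This proves (7) and therefore (2).

Finally, if all $\kappa_{ij}(p^\star)$ are nonzero, every cell is a singleton, and (2) equals $PB$. ∎

## Appendix C: Proof of Theorem 2

### 1) An averaged potential

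**Lemma 5.** *Consider any network in which all users have relative risk aversion at least 2. Let $f\le B$ be a rule with $p^\star\in R^t$, and let $A$ be a nonempty set of users. Suppose that for each nonempty $S\subseteq A$ there are numbers $\xi_k^S\in\operatorname{conv}R_k^t$, $k\notin A$, such that*
$$c_S=\nu_i+2\sum_{k\in A\setminus S}g_{ik}p_k^\star+\sum_{k\notin A}g_{ik}\xi_k^S\tag{9}$$
*does not depend on $i\in S$. Then there are powers $q_i\in R_i^{t+1}$, $i\in A$, with*
$$\prod_{i\in A}\Big(1+\frac{p_i^\star}{q_i}\Big)\le\frac{B+2\bar b}{\min_i\nu_i}\prod_{i\in A}\Big(1+\frac1{r_i}\Big).\tag{10}$$

*Proof:* Let $Y^S$ be a finitely supported random element of $\prod_{k\notin A}R_k^t$ with mean $\xi^S$. For positive $p_A$, put $p^S=(p_S,p^\star_{A\setminus S},Y^S)$ and $x^S=\prod_{k\in S}p_k^\star/p_k$. Define
$$\Phi(p_A)=\sum_{\emptyset\ne S\subseteq A}x^S\big(\mathbb Ef(p^S)+c_S\big).$$
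For $i\in S$, we have
$$c_S-\mathbb E\,b_i(p^S)=\sum_{k\in A\setminus S}g_{ik}p_k^\star-\sum_{k\in S\setminus\{i\}}g_{ik}p_k.$$
Multiply by $x^S$ and sum over the sets $S$ containing $i$. All terms on the right cancel, because $x^{S\cup\{k\}}p_k=x^Sp_k^\star$ for $k\notin S$. The terms of $\Phi$ that depend on $p_i$ therefore add up to
$$p_i^\star\sum_{S\ni i}x^{S\setminus\{i\}}\,\mathbb E\,y_i(p^S).\tag{11}$$
This is a positive combination of the values of $y_i$ against finitely many opponents' profiles. Neither these profiles nor their weights depend on $p_i$.

The function $\Phi$ is lower semicontinuous and tends to infinity as any power tends to zero. Let $q$ be a minimizer, so that each $q_i$ minimizes (11). Suppose that a lottery dominated $q_i$ on the profiles in (11). By (U2) and Jensen's inequality, it would have a strictly smaller expected $y_i$ against each of them. This contradicts minimality.

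Each coordinate of those profiles is $q_k$, or $p_k^\star$, or an element of $R_k^t$. Induction on $s$ now shows that $q_i\in R_i^s$ for all $i\in A$ and all $s\le t+1$.

Finally, $\min_i\nu_i\le c_S\le2\bar b$, so
$$\min_i\nu_i\Big[\prod_{i\in A}\Big(1+\frac{p_i^\star}{q_i}\Big)-1\Big]\le\Phi(q)\le\Phi(P_A)\le(B+2\bar b)\Big[\prod_{i\in A}\Big(1+\frac1{r_i}\Big)-1\Big].$$
Since $B+2\bar b\ge\min_i\nu_i$, this implies (10). ∎

### 2) Part (a) and the upper bound in part (b)

Let $\mu$, $\sigma^2$, and $\mu_4$ be the mean, variance, and fourth central moment of a cross gain. By the fourth-moment Markov inequality and a union bound, all sums $\sum_{k\neq i}h_{ik}$ lie in $[\mu N/2,2\mu N]$ with probability $1-O(1/N)$. On this event, $PB$ and $\bar b$ are $\Theta(N)$. For $N\ge3$, all $\kappa_{ij}(p^\star)$ are nonzero almost surely. Theorem 1 gives (a), and (4) gives the upper bound in (b).

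### 3) Groups and probabilistic estimates

Fix a small constant $\beta\in(0,1/4)$. We form disjoint *groups* of $m$ users, within each of which the gains $h_{i0}$ differ by at most $\Delta$.

- If $\omega=1$, take $m=\lfloor\beta N\rfloor$ and $\Delta=0$, and form as many groups as possible.
- If $\omega>1$, take $m=\lfloor(\beta^2N/\omega)^{2/3}\rfloor$ and $\Delta=\beta/\sqrt m$. Cut $[1,\omega]$ into at most $\omega/\Delta$ intervals of length at most $\Delta$, and form as many groups as possible within each.

For large $N$, both cases give $m\le\beta N$ and $\Delta\sqrt m\le\beta$, and they leave at most $\beta N$ users ungrouped.

Let $X_{ik}=h_{ik}-\mu$ for $i\ne k$, and fill the diagonal of $X$ with independent copies. Put $c_1=\sigma^3/(8\sqrt{3\mu_4})$. We claim that, for small $\beta$ and with probability tending to one, every unit vector $z$ supported on a group satisfies
$$\|X\|\le3\sigma\sqrt N,\qquad\Big|\sum_k(X^\top z)_k\Big|\le2\sigma\sqrt\beta\,N,\qquad\sum_k(X^\top z)_k^+\ge c_1N.\tag{12}$$

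The first bound follows from [17]: for square matrices with i.i.d. centered entries of variance $\sigma^2$ and finite fourth moment, $\|X\|/\sqrt N\to2\sigma$ in probability.

For the second, the sum of the squared row sums of $X$ over a group has mean $\sigma^2mN\le\sigma^2\beta N^2$ and variance $O(mN^2)$. By Chebyshev's inequality, it exceeds $4\sigma^2\beta N^2$ with probability $O(m/N^2)$. Take a union bound over the at most $N/m$ groups and apply the Cauchy–Schwarz inequality.

For the third, we use a standard net argument. For fixed $z$, the variables $\alpha_k=(X^\top z)_k$ are i.i.d. and centered, with variance $\sigma^2$ and fourth moment at most $3\mu_4$. Hölder's inequality gives $\mathbb E\alpha_k^+=\frac12\mathbb E|\alpha_k|\ge4c_1$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\Pr\Big[\sum_k\alpha_k^+\le2c_1N\Big]\le e^{-2c_1^2N/\sigma^2}.$$
When the first bound in (12) holds, $\sum_k\alpha_k^+$ is $3\sigma N$-Lipschitz in $z$. The unit sphere of $\mathbb R^m$ has a $c_1/(3\sigma)$-net with at most $(1+6\sigma/c_1)^m$ points. For small $\beta$, a union bound over the nets of all groups proves the claim.

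### 4) Equalizing a group

Assume (12), and put $w=(r-1)/2$. Let $A$ be a group, let $\emptyset\ne S\subseteq A$, and let $J$ be any set of at least $(1-3\beta)N$ users outside $A$. We show that (9) can be met with $\xi_k\in[1,1+w]$ for $k\in J$, and $\xi_k=1$ for the other users outside $A$.

Extend $\xi$ by 0 on $S$ and by 2 on $A\setminus S$, and put $s(\xi)=1+\mu\sum_k\xi_k\le1+2\mu rN$. For $i\in A$, write $h_{i0}=h(1+e_i)$, where $h=\min_{k\in A}h_{k0}$ and $0\le e_i\le\Delta$. For $i\in S$, the right side of (9) equals
$$\frac{s(\xi)+(X\xi)_i}{h(1+e_i)}.$$
It therefore suffices to make the vector $\big((X\xi)_i-s(\xi)e_i\big)_{i\in S}$ vanish.

As $\xi$ varies, this vector ranges over a compact convex set. By separation, the set contains zero if every unit vector $z$ supported on $S$ has a nonnegative inner product with one of its points. Given $z$, put $\alpha=X^\top z$. For $k\in J$, choose $\xi_k=1+w$ if $\alpha_k>0$, and $\xi_k=1$ otherwise. The inner product is then at least
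$$\sum_k\alpha_k-\sum_{k\in A}|\alpha_k|+w\sum_k\alpha_k^+-w\sum_{k\notin J}|\alpha_k|-s(\xi)\Delta\sqrt m .$$
By (12) and the Cauchy–Schwarz inequality, this is at least
$$\big(wc_1-5\sigma\sqrt\beta-3w\sigma\sqrt{3\beta}-(1+2\mu r)\beta\big)N.$$
We fix $\beta$ small enough that this is positive.

### 5) High powers are never eliminated

Let all users have relative risk aversion at least 2. Let $f\le B$ be a rule under which $p^\star$ is never eliminated, and suppose that
$$\omega(B+2\bar b)<\phi^{\beta m},\qquad\text{where }\phi=\frac{1+1/(1+w)}{1+1/r}>1.\tag{13}$$
Call user $k$ *unrestrained* at round $t$ if $R_k^t$ contains a power of at least $1+w$. We prove by induction that, at every round, each group has at least $(1-\beta)m$ unrestrained users. This holds at round 0.

Assume it at round $t$. Fix a group $A$, and let $J$ be the set of unrestrained users outside $A$. Then $|J|\ge(1-3\beta)N$, and $[1,1+w]\subseteq\operatorname{conv}R_k^t$ for $k\in J$. By Step 4, Lemma 5 applies. It gives powers $q_i\in R_i^{t+1}$ with
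$$\prod_{i\in A}\frac{1+1/q_i}{1+1/r}\le\omega(B+2\bar b)<\phi^{\beta m}.$$
Every factor is at least 1, and it is at least $\phi$ when $q_i<1+w$. Hence fewer than $\beta m$ members of $A$ have $q_i<1+w$, which completes the induction.

Thus at least $(1-2\beta)N\ge N/2$ users are unrestrained at every round, and $f$ does not sustain $p^\star$ by dominance. Every rule that does so must violate (13). Therefore
$$PB^d(\mathcal U)\ge\phi^{\beta m}/\omega-O(N).$$
Substituting the two values of $m$ gives both lower bounds in (b). ∎

## Appendix D: Proof of Theorem 3

Since the density is bounded, with probability $1-O(1/N)$ we have $|g_{il}-g_{jl}|\ge N^{-4}$ for all distinct $i,j,l$. As in Appendix C, we may also assume that $\bar b=O(N)$. Use the schedule of Appendix A with
$$K=N^2,\qquad\delta=\frac{\log r}{K},\qquad H_i^k=e^{-\delta/3}a_i^k,\qquad L_i^k=e^{-2\delta/3}a_i^k,$$
and put $d_0=N^{-4}\delta^3/18$. Each descent in stages $2,\dots,K-1$ lowers a power by at least $\delta$, and $H_i^k/L_i^k-1\ge\delta/3$.

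Fix a starting state. Suppose that a third user becomes active, at step $\tau$, and call the first three active users $i,j,l$. Consider a descent of $l$ in one of the stages $3,\dots,K-1$, together with the runs of the pair $i,j$ in the sweeps just before and just after it. Suppose that both runs start after $\tau$ and that no irregular loop lies between them. Their starting power profiles then differ only in the power of $l$, so their values of $\kappa_{ij}$ differ by at least $N^{-4}\delta$. At least one of the two runs is therefore effective.

There are at most $N$ irregular loops. An interval in $[\tau,T]$ without an effective run thus meets at most $N+O(1)$ stages. Lemma 4 applies with $D=O(N^2)$, $\zeta=O(1)$, $Z=O(N)$, and $M=N^{O(1)}$, uniformly over starting states. It gives $\ell_{\tau-1}=O(1)$. If no third user becomes active, the same bound holds with $\tau=T+1$.

Before step $\tau$, at most two users move, and they make at most $2K$ descents. By (5) and Lemma 3,
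$$\ell_0\le\max\{\ell_{\tau-1},10\delta\}+2\delta(2K+5N+5)=O(1).$$
Hence $\max F=O(N)$. The schedule has $O(KN^3M)=N^{O(1)}$ steps, and Lemma 2 completes the proof. ∎
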